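# FedRegrow: Federated Training of Slimmable Neural Networks with a Sharp Loss-Gap Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**—A slimmable neural network (SNN) stores several nested widths in one parameter vector. The convergence bound of FedSNN, like other bounds for federated sub-model training, ends in an error floor proportional to the squared norm of the iterates. We replace this floor by $2L$ times the *loss gap*, the average amount by which the loss of a width exceeds that of the widest width. The new floor bounds the weighted average of the squared gradients of all widths and needs no assumption on the pruning error. We assume $L$-smooth nonconvex losses, stochastic gradients with bounded second moment, unbiased region-wise aggregation, and a fixed aggregation share for each width. Our method, FedRegrow, uses small local learning rates and truncates and regrows the model whenever training stalls. From stochastic gradients alone, within $\tilde O(\epsilon^{-4})$ epochs and with high probability, it visits a model that is $O(\epsilon)$-stationary for the joint loss and attains the new floor up to $O(\epsilon)$ in gradient norm. If devices also report exact losses, it returns such a model, with a separate bound for each width. For every choice of shares, the coefficient $2L$ is optimal among approximately stationary points of the joint loss. Ordinary training can fail to attain any loss-gap floor, and we determine its exact coefficient in the norm-based form.

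**Index Terms**—*Slimmable neural network, Federated learning, Nonconvex optimization, Error floor, Lower bound*

## 1 Introduction

Edge devices differ widely in the size of model they can run. An SNN [2] serves all of them with one set of parameters, from which narrower networks are obtained by removing channels. Federated learning (FL) methods such as HeteroFL [3], FjORD [4] and FedSNN [1] train these nested widths on different devices and average each parameter over the devices that hold it.

Xu *et al.* [1, Theorem 1] bound the average squared gradient of the widest width of FedSNN after $K$ epochs. Their bound contains the floor

$$\frac{\delta^2}{K}\sum_{k=0}^{K-1}\mathbb E\|w^k\|^2, \tag{1}$$

with a coefficient proportional to $N^2/\alpha^2$. Here $\delta$ bounds the relative pruning error, $N$ is the number of devices, and each parameter is trained by at least $\alpha$ of them. The best comparable bound that we know is due to Zhou *et al.* [5, Theorem 1]. It has coefficient $3L^2N/\alpha$, for iid data and arbitrary masks.

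These results leave two difficulties. *1) Uncontrolled norm.* The quantity (1) can be arbitrarily large even if every width is optimal. Deng *et al.* [7] point out that such bounds may be vacuous. They prove stationarity for an averaged masked loss instead, but the norm reappears when their result is translated back to the original loss. *2) Conflict among widths.* All widths of an SNN are deployed. A small gradient of the averaged loss does not make the gradients of the individual widths small, because these may cancel.

We address both difficulties for nested masks with fixed width shares, under Assumption 1 of Section 5. Our contributions are as follows.

- We prove a floor that involves neither $\delta$ nor the model norm (Theorem 2). For equal shares, with $F_m$ the loss of width $m$ and width $M$ the widest, the guarantee at zero optimization error reads
$$\sum_{m=1}^M\|\nabla F_m(w)\|^2\le 2L\sum_{m=1}^M\big(F_m(w)-F_M(w)\big).$$
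FedRegrow visits a model with this guarantee using gradients only, and returns one if exact losses are available.
- For ordinary training, we show that the floor for the average over all widths is at most $L^2/4$ times (1), whatever $N$, $\alpha$ and $M$ are (Theorem 1).
- We prove that the constant $2$ is optimal among approximately stationary points of the joint loss, that $1/4$ is exact for ordinary training, and that ordinary training can fail every loss-gap bound (Theorem 3).

Section 2 gives the background. Sections 3 and 4 describe FedRegrow, and Section 5 states its guarantees. Section 6 gives the lower bounds, Section 7 discusses related work, and Section 8 concludes. All proofs are in the appendices.

## 2 Background and Motivation

### 2.1 Backgrounds on SNN and FL

Let $f$ be the global loss and $f_n$ the loss of device $n$. An SNN has $M\ge2$ nested binary masks $\Gamma_1\le\dots\le\Gamma_M=\mathbf 1$. Write $P_mw=w\odot\Gamma_m$ and $P_0=0$. Then $E_m=P_m-P_{m-1}$ projects onto *region* $m$, which we take to be nonempty. Fix *shares* $q_1,\dots,q_M>0$ that sum to one. Table 1 lists the remaining notation. We write $x_+=\max\{x,0\}$.

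**TABLE 1: Key Notations.**

| Notation | Semantics |
|---|---|
| $F_m(w)=f(P_mw)$ | loss of width $m$, so that $F_M=f$ |
| $\Phi=\sum_m q_mF_m$ | joint loss |
| $S=\sum_m q_m\lVert\nabla F_m\rVert^2$ | average squared gradient of the widths |
| $G=\Phi-f$ | loss gap |
| $Q_j=\sum_{m\ge j}q_m$ | total share of the widths containing region $j$ |
| $D=\sum_mq_mP_m=\sum_jQ_jE_j$ | coverage matrix |
| $\lVert z\rVert_*^2=\langle z,D^{-1}z\rangle$ | weighted norm, at least $\lVert z\rVert^2$ |
| $\Delta>0$ | an upper bound on $\Phi(w^0)-\inf\Phi$ |

An *epoch* started from a model $w$ has three phases.

*1) Model distribution.* The server gives device $n$ a width $m(n)$, an iteration count $\tau_n\ge1$, a learning rate $\eta_n>0$ and a weight $p_n\ge0$. These may depend on the past and change in every epoch, subject to

$$\sum_{n:\,m(n)=m}p_n=q_m\quad\text{for all }m. \tag{2}$$

*2) Local training.* Starting from $w_{n,0}=P_{m(n)}w$, device $n$ takes $\tau_n$ steps $w_{n,t+1}=w_{n,t}-\eta_nP_{m(n)}\hat g_{n,t}$. Here $\hat g_{n,t}$ is a stochastic gradient of $f_n$ at $w_{n,t}$.

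*3) Model aggregation.* The server forms

$$u=\sum_n p_n\,\frac{w_{n,0}-w_{n,\tau_n}}{\eta_n\tau_n}.$$

*Ordinary training* uses the update $w^{k+1}=w^k-\gamma D^{-1}u^k$. With $\eta_n=\gamma/\tau_n$, this averages region $j$ of the local models over $\mathcal N_j=\{n:m(n)\ge j\}$ with weights $p_n/Q_j$. For $p_n\propto\tau_n$, it is the aggregation rule of FedSNN. Dividing the local rate by $\tau_n$ follows the normalization idea of [11], and changes nothing when all $\tau_n$ are equal.

### 2.2 Challenges for a Norm-Free Guarantee

**Impact of the Model Norm.** Let $x$ lie in region 1 and $y$ in region 2, and take $f(x,y)=2-\cos x-\cos y$. For every integer $i$, all widths are optimal at $(0,2\pi i)$. The pruning error grows without bound in $i$, while the loss gap is zero.

**Impact of Nonconvexity.** Smoothness alone gives $S(w)\le2L(\Phi(w)-\inf f)$; see [8] for this standard inequality in masked training. A nonconvex method cannot be expected to approach $\inf f$, so this bound can stay large even when all widths agree.

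**Motivation.** We want to replace $\inf f$ by the loss $f(w)$ that the widest width has actually reached. The inequality then becomes $S\le2LG$. It can fail at a strict local minimum of $\Phi$ (Theorem 3(d)), so small descent steps cannot ensure it.

## 3 Overview of FedRegrow

FedRegrow leaves the work done by a device in an epoch unchanged. The server repeats three steps.

❶ It estimates the gradient of the joint loss from several epochs.

❷ If the estimate is large, it takes a descent step.

❸ Otherwise it records a *checkpoint*, truncates the model to a narrower width, and takes a descent step from the truncated model. This step may make the removed regions nonzero again.

The design rests on a pair of identities (Lemma 3). Put

$$\pi_m=\frac1{Q_{m+1}}-\frac1{Q_m}\quad(m<M),\qquad \Pi=\sum_{m<M}\pi_m=\frac1{q_M}-1.$$

At a stationary point of $\Phi$, truncate to width $m$ with probability $\pi_m/\Pi$. The expected increase in $\Phi$ is exactly $G/\Pi$, and the next exact gradient step recovers at least $S/(2L\Pi)$ in expectation. Step ❸ therefore makes progress whenever $S>2LG$.

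## 4 System Design

For an accuracy $\epsilon>0$ and a failure probability $\rho\in(0,1)$, set

$$T=\Big\lceil\frac{2L\Delta}{\epsilon^2}\Big\rceil,\quad J=\Big\lceil\log_3\frac2\rho\Big\rceil,\quad \ell=\Big\lceil\log_2\frac{2MTJ}\rho\Big\rceil,\quad R=\max\Big\{1,\Big\lceil\frac{576v^2}{\epsilon^2}\Big\rceil\Big\},$$

where $v^2$ is the per-epoch noise level defined in (4).

### 4.1 Gradient Probing

A *probe* at $w$ runs $\ell$ batches of $R$ epochs, all started from $w$, and averages $u$ within each batch. It returns a batch mean that is within $2\epsilon/3$, in $\|\cdot\|_*$, of more than half of the batch means. If there is none, it returns the first mean. This is the median-of-means estimator [12].

The operation $\mathrm{Step}(w)$ returns $w-D^{-1}z/L$, where $z$ is a probe at $w$.

### 4.2 Truncation and Regrowth

**Algorithm 1** One run of FedRegrow

Start from $w=w^0$ and perform at most $T$ stages of the following form.

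1. Obtain a probe $z$ at $w$.
2. If $\|z\|_*>3\epsilon$, set $w\leftarrow w-D^{-1}z/L$.
3. Otherwise record $w$ as a checkpoint and proceed according to the mode.
   - *Random mode.* Draw $m<M$ with probability $\pi_m/\Pi$, and set $w\leftarrow\mathrm{Step}(P_mw)$.
   - *Checked mode.* Compute $w'_m=\mathrm{Step}(P_mw)$ for all $m<M$. If some $w'_m$ satisfies $\Phi(w'_m)\le\Phi(w)-3\epsilon^2/(2L)$, move to it. Otherwise return $w$.

The random mode uses no loss values. The checked mode needs exact differences of $\Phi$. By Lemma 1, the server obtains them if each device evaluates its local loss exactly at its own width.

## 5 Theoretical Analysis

**Assumption 1.** In addition to (2), the following hold.

1) *Smoothness.* The losses $f$ and $f_n$ have $L$-Lipschitz gradients, and $f\ge0$.

2) *Stochastic gradients.* Devices draw fresh, independent samples. Given the past, $\hat g_{n,t}$ has mean $\nabla f_n(w_{n,t})$, variance at most $\sigma^2$, and second moment at most $\varsigma^2$.

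3) *Unbiased regions.* For the assignment of every epoch,

$$\sum_{n\in\mathcal N_j}\frac{p_n}{Q_j}E_j\nabla f_n(w)=E_j\nabla f(w)\quad\text{for all }j,w. \tag{3}$$

These correspond to conditions 1, 2 and 4 of [1]. We drop its pruning-error condition and add the fixed-share condition (2). Suppose the devices of each width, suitably weighted, represent the global data, which is what the model distribution of FedSNN aims for. Then the server can meet (2) and (3) for any shares by rescaling the weights of each group.

Let $v$ and $\beta$ be constants such that, in every epoch,

$$\sigma^2\sum_n\frac{p_n^2}{\tau_nQ_{m(n)}}\le v^2,\qquad \frac{L\varsigma}2\max_n\eta_n(\tau_n-1)\le\beta. \tag{4}$$

We first bound ordinary training in the form used by [1]. Define

$$V(w)=\sum_jQ_j(1-Q_j)\|E_jw\|^2.$$

Since $Q_1=1$, we have $V(w)\le\frac14\|w-P_1w\|^2$.

**Theorem 1.** *Under Assumption 1, ordinary training with $0<\gamma\le1/(2L)$ satisfies*

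$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,S(w^k)\le\frac{2\Delta}{\gamma K}+2L\gamma v^2+\beta^2+\frac{L^2}K\sum_{k=0}^{K-1}\mathbb E\,V(w^k).$$

*If $\|w^k-P_1w^k\|\le\delta\|w^k\|$ for all $k$, the last term is at most $L^2/4$ times (1).*

Our main result removes the norm.

**Theorem 2.** *Let Assumption 1 hold, and take local learning rates small enough that $\beta\le\epsilon/24$.*

*(a) Perform $J$ runs in random mode, which take at most $2TJ\ell R$ epochs. With probability at least $1-\rho$, every checkpoint satisfies $\|\nabla\Phi\|_*\le4\epsilon$, and at least one checkpoint $w$ satisfies both*

$$\sqrt{S(w)}\le\sqrt{2L\,G(w)_+}+\frac{6\epsilon}{\sqrt{q_M}}, \tag{5}$$

$$\|\nabla f(w)\|\le\sqrt{2L\,\Pi\,G(w)_+}+\frac{6\epsilon}{q_M}. \tag{6}$$

*(b) Perform one run in checked mode, which takes at most $MT\ell R$ epochs and $MT$ exact loss evaluations per device. With probability at least $1-\rho$, it returns a model $w$ that satisfies $\Phi(w)\le\Phi(w^0)$, $\|\nabla\Phi(w)\|_*\le4\epsilon$, (5) and (6). Moreover, for every width $m$,*

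$$f(w)\le F_m(w)+\frac{2\epsilon^2}{Lq_M}, \tag{7}$$

$$\|\nabla F_m(w)-\nabla f(w)\|\le\sqrt{\frac{2L}{q_M}\big(F_m(w)-f(w)\big)_+}+\frac{6\epsilon}{q_M}. \tag{8}$$

Part (a) does not identify the good checkpoint. Gradients suffice to select an output if we accept the largest gap among approximately stationary points,

$$G^\epsilon=\sup\{G(w)_+:\|\nabla\Phi(w)\|_*\le4\epsilon\}.$$

This quantity does not depend on the trajectory.

**Corollary 1.** *Under the conditions of Theorem 2, each of the following holds with probability at least $1-\rho$.*

*(a) In the $J$ runs of random mode, take a probe $z_m$ at every truncation $P_mw$, $m<M$, of every checkpoint. Output the checkpoint $\hat w$ that minimizes $\sum_m\pi_m\|z_m\|_*^2$. This takes at most $MTJ\ell R$ epochs, and*

$$\sqrt{S(\hat w)}\le\sqrt{2LG^\epsilon}+8\epsilon/\sqrt{q_M}.$$

*(b) If $q_M\ge1/2$, the output of the checked mode satisfies*

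$$\max_m\|\nabla F_m(w)\|\le3\sqrt{L\max_m\big(F_m(w)-f(w)\big)}+24\epsilon.$$

We make three observations.

1) *Convergence rate.* Suppose $p_n=\tau_n/\sum_i\tau_i$ and every epoch has at least $B$ local iterations in total. Since $q_m/Q_m\le\ln(Q_m/Q_{m+1})$ for $m<M$, we may take $v^2=\sigma^2(1+\ln(1/q_M))/B$. For $\epsilon^2\le L\Delta$, the random mode then uses

$$\tilde O\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{B\epsilon^4}\Big)$$

epochs, where $\tilde O$ hides logarithmic factors. For comparison, finding an $\epsilon$-stationary point of a single smooth loss already requires $\Omega(L\Delta\sigma^2\epsilon^{-4})$ bounded-variance stochastic gradients in the worst case [13].

2) *Comparison with the norm floor.* Take $p_n=1/N$ and $\alpha=Nq_M$. Dividing Theorem 1 by $q_M$ bounds $\|\nabla f\|^2+\sum_{m<M}(q_m/q_M)\|\nabla F_m\|^2$ with floor coefficient $L^2N/(4\alpha)$. The coefficient $3L^2N/\alpha$ of [5] bounds the first term alone, although it allows more general masks. By Lemma 2, checkpoints with $\|\nabla\Phi\|_*\le4\epsilon$ also satisfy $S\le16\epsilon^2+L^2V$. The models of Theorem 2 thus attain the smaller of the norm floor and the loss-gap floor.

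3) *Guarantee for each width.* Corollary 1(b) bounds every width with absolute constants, and its floor can be measured by forward passes. Inequality (7) says that the widest width is the best one up to $O(\epsilon^2)$, although $f$ is nonconvex.

## 6 Worst-Case Performance

We evaluate the bounds on explicit instances. In all of them, $f_n=f$, gradients are exact, and $\tau_n=1$.

**Theorem 3.** *Fix any nested masks and any shares.*

*(a) For every $0<C<2$, there are a loss satisfying Assumption 1 and an $\epsilon_0>0$ such that every $w$ with $\|\nabla\Phi(w)\|_*\le\epsilon_0$ satisfies*

$$\sqrt{S(w)}\ge\sqrt{CL\,G(w)_+}+\epsilon_0. \tag{9}$$

*(b) For every $0<C<2(1-q_1)/(1+2\sqrt{q_1})$, there are a nonnegative convex quadratic loss and an $\epsilon_0>0$ such that (9) holds for all $w$.*

*(c) For every $C<1$, there is a loss satisfying Assumption 1 for which ordinary training has a fixed point with $S>CL^2V$.*

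*(d) There is a loss satisfying Assumption 1 for which ordinary training with small $\gamma$, from an open set of initial models, converges to a model with $G=0$ and $S=4q_1(1-q_1)$.*

By (a), no algorithm can improve the constant $2$ in (5) while also approaching stationarity of $\Phi$. Part (b) needs no stationarity, and for equal shares it excludes every constant below $2-O(M^{-1/2})$. Its loss has an unbounded gradient. Our upper bounds still apply to it, because $\varsigma$ is not used when $\tau_n=1$. Part (c), with $q_1=1/2$, shows that the constant $1/4$ is exact. Part (d) shows that ordinary training cannot satisfy (5) with any constant.

Nesting is also needed. Take the masks $(1,0)$, $(0,1)$, $(1,1)$ with equal shares and $f(x,y)=\frac12(x+y-1)^2$. The only stationary point of $\Phi$ is $(\frac23,\frac23)$, where $G=0$ and $S=4/27$.

## 7 Related Works

**Federated Sub-model Training.** HeteroFL [3] and FjORD [4] train nested widths, and FedSNN [1] adds adaptive width assignment and local iteration counts. The bounds in [1], [5] and FIARSE [6] contain the norms of the iterates. The last two also cover masks that change during training, which we do not. Ding *et al.* [10] observed that coordinate-wise averaging acts as a diagonal preconditioner, and we use this view throughout.

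**Masked Objectives.** Demidovich *et al.* [8] and Deng *et al.* [7] prove stationarity for averaged masked losses. Our bounds on $\nabla\Phi$ are of that kind and are not new in substance. Mohtashami *et al.* [9] obtain full-model guarantees that depend on gradient-alignment quantities. Kazantsev *et al.* [14] analyze ordered dropout and a staged variant. Their bounds depend on a gap between global infima, on an assumed bound on gradient disagreement, or on an assumed gradient mismatch. Theorem 2 instead bounds the gradients of the widths by loss differences at the same model.

**Truncation and Regrowth.** Alternating sparse and dense phases appears in DSD [15] and AC/DC [16]. Making a special move only when the gradient is small is the strategy of perturbed gradient descent [17]. The variance identity in Lemma 3 is the classical weighted Helmert decomposition, and [18] gives its hazard-rate form. Our contribution is that, for nested masks, the same weights decompose the loss gap, and that truncation turns this fact into a descent argument.

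## 8 Conclusion

For nested widths with fixed shares, and under Assumption 1, the norm-dependent floor of federated SNN training can be replaced by $2L$ times the loss gap. The coefficient is optimal among approximately stationary points of the joint loss. The result is theoretical and requires a change to the server procedure. Shares that vary over time, and identifying the good checkpoint from noisy losses at the same rate, remain open.

## Appendix A: Proof of Theorem 1

Write $\langle z,z'\rangle_*=\langle z,D^{-1}z'\rangle$. Averaging the smoothness inequalities of the widths gives

$$\Phi(w+s)\le\Phi(w)+\langle\nabla\Phi(w),s\rangle+\tfrac L2\langle s,Ds\rangle. \tag{10}$$

**Lemma 1.** *In every epoch, $\sum_np_nf_n(P_{m(n)}w)-\Phi(w)$ does not depend on $w$. An epoch started from $w$ produces $u=\nabla\Phi(w)+e+r$, where, given the past,*

$$\mathbb Ee=0,\qquad\mathbb E\|e\|_*^2\le v^2,\qquad\mathbb E\|r\|_*^2\le\beta^2.$$

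*Proof.* Integrate (3) along the segment from $P_{j-1}w$ to $P_jw$, whose direction lies in region $j$. This gives

$$\sum_{n\in\mathcal N_j}p_n\big[f_n(P_jw)-f_n(P_{j-1}w)\big]=Q_j\big[f(P_jw)-f(P_{j-1}w)\big].$$

Summing over $j$ yields $\sum_np_n[f_n(P_{m(n)}w)-f_n(0)]=\Phi(w)-f(0)$, which is the first claim.

Differentiating, $\nabla\Phi(w)=\sum_np_nP_{m(n)}\nabla f_n(w_{n,0})$. The decomposition therefore holds with

$$e=\sum_n\frac{p_n}{\tau_n}\sum_{t<\tau_n}P_{m(n)}\big(\hat g_{n,t}-\nabla f_n(w_{n,t})\big),$$

$$r=\sum_np_nr_n,\qquad r_n=\frac1{\tau_n}\sum_{t<\tau_n}P_{m(n)}\big(\nabla f_n(w_{n,t})-\nabla f_n(w_{n,0})\big).$$

The terms of $e$ are martingale differences, and $\|P_mz\|_*^2\le\|z\|^2/Q_m$. With (4), this proves the claims on $e$.

By Minkowski's inequality, $(\mathbb E\|w_{n,t}-w_{n,0}\|^2)^{1/2}\le\eta_nt\varsigma$, and hence $\mathbb E\|r_n\|^2\le\beta^2$. Cauchy–Schwarz in each region gives

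$$\|r\|_*^2=\sum_j\frac1{Q_j}\Big\|\sum_{n\in\mathcal N_j}p_nE_jr_n\Big\|^2\le\sum_np_n\|r_n\|^2.$$

Taking expectations completes the proof. ∎

**Lemma 2.** *For every $w$, $S(w)\le\|\nabla\Phi(w)\|_*^2+L^2V(w)$.*

*Proof.* Put $g_m=\nabla f(P_mw)$, so that $\nabla F_m(w)=P_mg_m$. The $q$-weighted mean of $E_jg_m$ over $m\ge j$ is $\mu_j=E_j\nabla\Phi(w)/Q_j$. Hence

$$S(w)=\sum_j\sum_{m\ge j}q_m\|E_jg_m\|^2=\|\nabla\Phi(w)\|_*^2+\sum_j\sum_{m\ge j}q_m\|E_jg_m-\mu_j\|^2.$$

A mean minimizes the sum of squared deviations, so replacing $\mu_j$ by $E_j\nabla f(Dw)$ cannot decrease the last sum. That sum is therefore at most

$$\sum_mq_m\|g_m-\nabla f(Dw)\|^2\le L^2\sum_mq_m\|P_mw-Dw\|^2=L^2V(w).\qquad∎$$

*Proof of Theorem 1.* Let $g=\nabla\Phi(w^k)$. Apply (10) with $s=-\gamma D^{-1}u$, and use

$$\|u\|_*^2\le2\|g+r\|_*^2+2\|e\|_*^2,\qquad 2\langle g,g+r\rangle_*=\|g\|_*^2+\|g+r\|_*^2-\|r\|_*^2.$$

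The coefficient of $\|g+r\|_*^2$ is $L\gamma^2-\gamma/2\le0$. By Lemma 1, given the past,

$$\mathbb E\,\Phi(w^{k+1})\le\Phi(w^k)-\tfrac\gamma2\|g\|_*^2+\tfrac\gamma2\beta^2+L\gamma^2v^2.$$

Take expectations, sum over $k$, divide by $\gamma K/2$, and apply Lemma 2. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Define the cost of truncating to width $m$ by $c_m(w)=\Phi(P_mw)-\Phi(w)$. Sums involving $\pi_m$ run over $m<M$.

**Lemma 3.** *At every $w$,*

$$G=\sum_m\pi_mc_m,\qquad S=\|\nabla\Phi\|^2+\sum_m\pi_m\|\nabla c_m\|^2, \tag{11}$$

$$F_m-f=\frac{c_m}{Q_m}+\sum_{j=m}^{M-1}\pi_jc_j\qquad(m<M). \tag{12}$$

*Proof.* Let $A_m=Q_m^{-1}\sum_{j\ge m}q_jF_j$, so that $A_1=\Phi$ and $A_M=f$. Nesting gives $F_j(P_mw)=F_{\min\{j,m\}}(w)$. Thus

$$c_m=\sum_{j>m}q_j(F_m-F_j)=Q_m(F_m-A_m)=Q_{m+1}(F_m-A_{m+1}).$$

It follows that $A_m-A_{m+1}=\pi_mc_m$. Telescoping proves (12) and the first identity in (11).

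Next, $Q_m\nabla A_m=q_m\nabla F_m+Q_{m+1}\nabla A_{m+1}$. The variance formula for two points gives

$$q_m\|\nabla F_m\|^2+Q_{m+1}\|\nabla A_{m+1}\|^2-Q_m\|\nabla A_m\|^2=\frac{q_mQ_{m+1}}{Q_m}\|\nabla F_m-\nabla A_{m+1}\|^2.$$

Since $\pi_m=q_m/(Q_mQ_{m+1})$, the right side equals $\pi_m\|\nabla c_m\|^2$. Summing over $m<M$ proves the second identity in (11). ∎

Put

$$g=\nabla\Phi(w),\qquad h_m=P_m\nabla\Phi(P_mw),\qquad Y(w)=\sum_m\pi_m\|\nabla\Phi(P_mw)\|_*^2.$$

Then $\nabla c_m=h_m-g$ and $\sum_m\pi_m\|h_m\|^2\le Y$. Call $w$ *good* if

$$\|g\|_*\le4\epsilon\quad\text{and}\quad Y(w)\le2LG(w)+4\Pi\epsilon^2. \tag{13}$$

**Lemma 4.** *At every $w$,*

$$\sqrt S\le\sqrt Y+\frac{\|g\|}{\sqrt{q_M}},\qquad\|\nabla f\|\le\sqrt{\Pi Y}+\frac{\|g\|}{q_M}. \tag{14}$$

*Consequently, a good model satisfies (5) and (6).*

*Proof.* By (11), $\sqrt S$ is the norm of the stacked vector $\big(g,(\sqrt{\pi_m}(g-h_m))_{m<M}\big)$. The triangle inequality and $1+\Pi=1/q_M$ give the first bound.

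Differentiating $\Phi-f=\sum_m\pi_mc_m$ gives $\nabla f=g/q_M-\sum_m\pi_mh_m$. Cauchy–Schwarz gives the second bound.

At a good model, $\sqrt Y\le\sqrt{2LG_+}+2\sqrt\Pi\,\epsilon$. Substitute this into (14) and use $\Pi\le1/q_M$. ∎

Call a probe $z$ at $w$ *accurate* if $\|z-\nabla\Phi(w)\|_*\le\epsilon$.

**Lemma 5.** *If $\beta\le\epsilon/24$, then given the past, a probe is accurate with probability at least $1-2^{-\ell}$. An accurate probe satisfies*

$$\Phi(w-D^{-1}z/L)\le\Phi(w)-\frac{\|\nabla\Phi(w)\|_*^2-\epsilon^2}{2L}. \tag{15}$$

*Proof.* By Lemma 1, given all earlier batches, the error of a batch mean has root mean square at most $v/\sqrt R+\beta\le\epsilon/12$. By Markov's inequality, it exceeds $\epsilon/3$ with conditional probability at most $1/16$. The probability that this happens in at least $\ell/2$ batches is at most $2^\ell16^{-\ell/2}=2^{-\ell}$.

Otherwise, a strict majority of the means are within $\epsilon/3$ of $\nabla\Phi(w)$, and each of them qualifies as the output. Any qualifying mean is within $2\epsilon/3$ of one of them, since two strict majorities intersect. The probe is therefore accurate.

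For (15), inequality (10) bounds the change in $\Phi$ by

$$-\frac{\langle g,z\rangle_*}{L}+\frac{\|z\|_*^2}{2L}=\frac{\|z-g\|_*^2-\|g\|_*^2}{2L}.\qquad∎$$

*Proof of Theorem 2.* Consider an ideal process in which every inaccurate probe is replaced by the exact gradient. At most $MTJ$ probes are made. By Lemma 5, the real and ideal processes coincide except with probability $MTJ\,2^{-\ell}\le\rho/2$. We analyze the ideal process. Its iterates are bounded over the finite horizon, so all expectations below exist.

Every checkpoint has $\|\nabla\Phi\|_*\le4\epsilon$. In a stage without a checkpoint, $\|\nabla\Phi\|_*>2\epsilon$, so (15) shows that $\Phi$ drops by at least $3\epsilon^2/(2L)$.

*(a)* At a checkpoint $w$ that is not good, the second condition in (13) fails. Condition on the history before the width is drawn. By (15) at $P_mw$ and by (11), the expected change in $\Phi$ during the stage is at most

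$$\sum_m\frac{\pi_m}\Pi\Big(c_m-\frac{\|\nabla\Phi(P_mw)\|_*^2-\epsilon^2}{2L}\Big)=\frac{2LG-Y}{2L\Pi}+\frac{\epsilon^2}{2L}<-\frac{3\epsilon^2}{2L}.$$

Let $\theta$ be the first stage of a run that records a good checkpoint, with $\theta=\infty$ if there is none. The event $\{\theta>t\}$ is determined after the first probe of stage $t$, before any width is drawn in that stage. On every path, the total decrease of $\Phi$ over the stages before $\theta$ is at most $\Delta$. Hence

$$\Delta\ge\frac{3\epsilon^2}{2L}\sum_{t=1}^T\Pr(\theta>t)\ge\frac{3\epsilon^2T}{2L}\Pr(\theta>T)\ge3\Delta\Pr(\theta>T).$$

This also holds conditionally on earlier runs. All $J$ runs therefore fail with probability at most $3^{-J}\le\rho/2$. Lemma 4 completes the proof of (a).

*(b)* Every stage that does not return lowers $\Phi$ by at least $3\epsilon^2/(2L)$. Since $T$ such stages would lower it by at least $3\Delta$, the run returns a checkpoint $w$, and $\Phi(w)\le\Phi(w^0)$. For each $m<M$, the stopping rule and (15) give

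$$\Phi(w)-\frac{3\epsilon^2}{2L}<\Phi(w'_m)\le\Phi(P_mw)-\frac{\|\nabla\Phi(P_mw)\|_*^2-\epsilon^2}{2L}.$$

Therefore

$$\|h_m\|^2\le\|\nabla\Phi(P_mw)\|_*^2\le2Lc_m+4\epsilon^2. \tag{16}$$

Summing with weights $\pi_m$ shows that $w$ is good, which proves (5) and (6).

Claims (7) and (8) are trivial for $m=M$. For $m<M$, write (12) as $F_m-f=\sum_j\omega_jc_j$. The weights $\omega_j$ are nonnegative and sum to $1/q_M$. By (16),

$$0\le\sum_j\omega_j\|h_j\|^2\le2L(F_m-f)+\frac{4\epsilon^2}{q_M},$$

which gives (7). Moreover, $\nabla F_m-\nabla f=\sum_j\omega_jh_j-g/q_M$. By Cauchy–Schwarz,

$$\|\nabla F_m-\nabla f\|\le\sqrt{\frac{2L(F_m-f)}{q_M}+\frac{4\epsilon^2}{q_M^2}}+\frac{4\epsilon}{q_M},$$

and (8) follows. ∎

*Proof of Corollary 1.* *(a)* Reuse $z_m$ for the step from $P_mw$. Each stage then makes at most $M$ probes, and the proof of Theorem 2(a) applies unchanged. When the probes are accurate, $(\sum_m\pi_m\|z_m\|_*^2)^{1/2}$ is within $\sqrt\Pi\,\epsilon$ of $\sqrt Y$. Comparing $\hat w$ with a good checkpoint gives

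$$\sqrt{Y(\hat w)}\le\sqrt{2LG^\epsilon}+4\sqrt\Pi\,\epsilon.$$

Now apply (14).

*(b)* Let $H=\max_m(F_m(w)-f(w))\ge0$. Since $\Pi\le1$ and $G\le H/2$, inequality (6) gives $\|\nabla f\|\le\sqrt{LH}+12\epsilon$. Inequality (8) gives $\|\nabla F_m-\nabla f\|\le2\sqrt{LH}+12\epsilon$. Add the two bounds. ∎

## Appendix C: Proof of Theorem 3

Put $a=q_1$ and $b=1-a$. Each loss below depends only on a coordinate $x$ of region 1 and a coordinate $y$ of region 2. Writing $f_x,f_y$ for the partial derivatives,

$$\Phi=af(x,0)+bf(x,y),\qquad G=a\big(f(x,0)-f(x,y)\big),\qquad S=af_x(x,0)^2+b\|\nabla f(x,y)\|^2.$$

*(a)* Let $\psi$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. For small $t,\kappa>0$, put $\phi=\arcsin t-t$ and $s=\kappa y$, and take

$$f(x,y)=\psi(x-s)+a\big(1+\cos(s+\phi)\big).$$

This loss is nonnegative. Its gradient is bounded and is Lipschitz with constant $L=1+2\kappa^2$. We have

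$$\partial_x\Phi=a\psi'(x)+b\psi'(x-s),\qquad\partial_s\Phi=-b\big[\psi'(x-s)+a\sin(s+\phi)\big].$$

If $\nabla\Phi$ is small, then $\psi'(x-s)$ is close to $-a\sin(s+\phi)$ and $\psi'(x)$ is close to $b\sin(s+\phi)$. Since $a,b<1$, a small enough gradient forces $|x|<1$ and $|x-s|<1$. Approximately stationary points thus lie in a fixed compact subset of the $(x,y)$-plane.

Exact stationarity is equivalent to $s=\sin(s+\phi)$ and $x=bs$. The function $s-\sin(s+\phi)$ is strictly increasing, so the only solution is $s=t$, $x=bt$. There $f_x(x,0)=bt$ and $\nabla f(x,y)=(-at,0)$, so $S=abt^2$. Since $\phi=O(t^3)$,

$$G=a\Big[\tfrac12(b^2-a^2)t^2+a\big(\cos\phi-\sqrt{1-t^2}\big)\Big]=\tfrac12abt^2+O(t^4).$$

Thus $S/(LG)\to2$ as $t,\kappa\to0$. Fix $t$ and $\kappa$ with $S>CLG>0$ at the stationary point. By compactness, points whose gradients tend to zero converge to this point in $(x,y)$. Continuity then gives (9) for some $\epsilon_0>0$.

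*(b)* Choose $0<t<1/(1+2\sqrt a)$ with $2bt>C$, and put $\lambda=(1-t)/2$. Then $\lambda(1-\lambda)-t\lambda=\lambda^2>at^2$, so there is $\kappa>0$ with

$$t\lambda+at^2<\kappa^2<\lambda(1-\lambda).$$

Take

$$f(x,y)=\tfrac12\big((1-\lambda)x^2+2\kappa xy+\lambda y^2\big)-y+\text{const}.$$

Its Hessian has trace one and positive determinant. We may therefore take $L=1$ and choose the constant so that $f\ge0$. With $f_y=\kappa x+\lambda y-1$, direct expansion gives

$$S=\big((1-\lambda)x+b\kappa y\big)^2+ab\kappa^2y^2+bf_y^2,\qquad G=a\big(\tfrac\lambda2y^2-yf_y\big).$$

Hence

$$S-2btG=\big((1-\lambda)x+b\kappa y\big)^2+b(f_y+aty)^2+ab(\kappa^2-t\lambda-at^2)y^2\ge0.$$

Also, $S$ is a sum of squares of affine functions with no common zero, so $\inf S>0$. For every $w$,

$$\sqrt S-\sqrt{CG_+}\ge\Big(1-\sqrt{C/(2bt)}\Big)\sqrt{\inf S}>0.$$

*(c)* For small $t>0$, take $f(x,y)=1+\sin x\,\sin y'$ with $y'=y-\arcsin(bt)$. The Hessian has eigenvalues $\cos(x+y')$ and $-\cos(x-y')$, so $L=1$.

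Let $x=0$ and $y=\arcsin(at)+\arcsin(bt)$, with all other coordinates zero. Then $f_x(0,0)=-bt$ and $\nabla f(0,y)=(at,0)$. Hence $\nabla\Phi=0$, and the point is fixed under ordinary training. There $S=abt^2$ and $V=aby^2$, so $S/V\to1$ as $t\to0$.

For $a=1/2$, this point has $V=\frac14\|w-P_1w\|^2$. Translating the instance in $x$ makes $\|w-P_1w\|=\delta\|w\|$ for any prescribed $\delta\in(0,1)$.

*(d)* Take

$$f(x,y)=4-\cos x-\cos2y+(\cos y+b-a)\sin x.$$

This loss is nonnegative and has bounded first and second derivatives. We have $f(0,0)=f(0,\pi)$, $f_x(0,0)=2b$ and $\nabla f(0,\pi)=(-2a,0)$. At $(0,\pi)$, therefore, $G=0$, $S=4ab$ and $\nabla\Phi=0$.

The Hessian of $\Phi$ in $(x,y)$ at this point is $\mathrm{diag}(1,4b)$. The update of ordinary training in $(x,y)$ thus has Jacobian $\mathrm{diag}(1-\gamma,1-4\gamma)$. For $0<\gamma<1/2$, the point attracts a neighborhood, and the other coordinates do not move. ∎
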